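# NONNESTED ANISOTROPIC APPROXIMATION IN THE PLANE USING FINITE SUMS OF GEOMETRIC WAVELET EXPANSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dekel and Leviatan stated an interpolation characterization of $n$-term piecewise polynomial approximation from a single, adaptively chosen binary space partition. We show that it fails in the plane, and we replace it by a theorem that needs neither nested partitions nor shape-regular cells. Let $1\le p<\infty$. We approximate a function on the unit square by sums of a bounded number of piecewise polynomials of bounded degree. Each is bounded by a power of $n$ and is defined on $n$ arbitrary convex cells, which may change with $n$. Every rate below $\gamma$ is attained in $L_p$, with bounds depending on the rate, if and only if for every $\beta<\gamma$ the function is a finite sum of members of the geometric B-space of smoothness $\beta$ and order $r\ge2\gamma$, each integrable to some power greater than $p$. The B-space may be replaced here by the corresponding interpolation space. The main tool is a Bernstein-type estimate for sums of piecewise polynomials over unrelated planar partitions.

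**Key words.** binary space partitions, geometric wavelets, nonnested partitions, anisotropic approximation, inverse theorems

**AMS subject classifications.** 41A15, 41A17, 41A25, 41A27, 41A63

## 1. Introduction

A binary space partition (BSP) of the square $\square:=[0,1]^2$ is obtained by cutting it along a line, cutting each of the two parts along a line, and so on. The resulting convex cells form a binary tree. They may be long and thin and may point in any direction, so the tree can be fitted to the edges of an image. Suppose that a polynomial $Q_\Omega$ approximates $f$ on each cell $\Omega$. If $\Omega'$ is a child of $\Omega$, then

$$\psi_{\Omega'}:=\mathbf 1_{\Omega'}(Q_{\Omega'}-Q_\Omega)\tag{1.1}$$

is a *geometric wavelet* in the sense of Dekel and Leviatan [6]. These authors measure smoothness by geometric B-spaces $\mathcal{GB}^\alpha$, whose definition contains an infimum over all trees with balanced cuts. Their main result [6, Theorem 3.3] is the identity

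$$A^\gamma_q=(L_p,\mathcal{GB}^\alpha)_{\gamma/\alpha,q},\qquad 0<\gamma<\alpha.\tag{1.2}$$

The left side describes approximation at the rate $n^{-\gamma}$ by $n$ polynomial pieces, taken from a tree that is selected once for $f$ and then used for every $n$.

Behind (1.2) lies the problem, left open in [6, section 3], of approximation on partitions chosen freely for each $n$. The obstacle to an inverse theorem is that the difference of two approximants with $n$ cells may have about $n^2$ cells. This obstacle already affects (1.2), because the $K$-functional selects a new tree for each value of its parameter. We show that in the plane the right side of (1.2) contains a bounded function which no single balanced tree approximates at the rate $n^{-\gamma}$. Thus (1.2) is false as stated.

We overcome the obstacle by admitting finite sums. Call a piecewise polynomial on a convex partition of $\square$ a *layer*. Let $1\le p<\infty$, and let $S$ be a sum of boundedly many layers of bounded degree, each having $n$ cells and bounded by a power of $n$. The layers may be much larger than $S$. We prove that, up to an error $O(n^{-\lambda})$ with any prescribed $\lambda$, the function $S$ can be rewritten as a sum of boundedly many layers of higher degree, each having $O(n^{1+\varepsilon})$ cells and norm $O(\|S\|_p+n^{-\lambda})$.

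This leads to our main result, Theorem 3.1. It concerns the plane, $1\le p<\infty$, polynomial order $r\ge2\gamma$, and summands in $L_s$ for some $s>p$. Up to an arbitrarily small loss in the exponent, it says that three classes have the same linear span: the single-tree approximation class, the interpolation space, and the geometric B-space. Moreover, this span characterizes approximation by sums of polynomially bounded layers on arbitrary partitions that vary with $n$.

The theory for a fixed hierarchy is well developed. Karaivanov and Petrushev [11] characterized approximation from nested anisotropic triangulations. Gulgowski, Kamont, and Passenbrunner [10] treated a fixed filtration with no balance condition. Elisha and Dekel [9] introduced smoothness spaces and a Jackson estimate for a given forest of trees. For free triangulations, the approximation classes are nonlinear [7]. The closest inverse theorem for nonnested partitions that we know is due to Lind and Petrushev [12]. It gives an exact characterization by Besov spaces, but requires cells of bounded eccentricity and splines of maximal smoothness. We impose neither condition.

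Several of our devices have earlier sources. Splitting into frequency bands makes transversal edges almost orthogonal, as in the theory of curvelets [2]. Rounding edges to a grid over dyadic intervals is familiar from wedgelets [8]. Charging the interactions of segments to their endpoints is in the spirit of [3], and combining solutions at geometrically spaced scales is common in incremental algorithms [4].

Section 2 contains the definitions and the passage between convex partitions and balanced trees. Section 3 states and proves the characterization. Section 4 gives the counterexample to (1.2) and discusses the limits of the method.

## 2. Balanced partitions and geometric B-spaces

Throughout, $1\le p<\infty$, $r\in\mathbb N$, and $3/4<\rho<1$ are fixed, and $L_{p+}:=\bigcup_{s>p}L_s(\square)$. A polynomial has *order* $R$ if its total degree is less than $R$. For such a polynomial $Q$, a convex polygon $\Omega$, and $0<u,v\le\infty$,

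$$|\Omega|^{-1/u}\|Q\|_{L_u(\Omega)}\approx|\Omega|^{-1/v}\|Q\|_{L_v(\Omega)},\tag{2.1}$$

with constants depending only on $R,u,v$ [6, Lemma 2.4].

A *BSP tree* may be finite or infinite, and all its cells have positive area. A *subtree* contains the root and, with any other cell, its parent and its sibling. We write $\mathcal P\in\mathrm{BSP}(\rho)$ if every cell $\Omega$ of $\mathcal P$ is cut and both children have area at most $\rho|\Omega|$.

Let $\Sigma_n^r(\mathcal P)$ be the set of sums of at most $n$ terms $\mathbf 1_\Omega Q$, with $\Omega\in\mathcal P$ and $Q$ of order $r$. Let $\sigma_n(f,\mathcal P)$ be the $L_p$ distance from $f$ to this set. We say that $f\in\mathcal A^\gamma_q$ if

$$\{2^{m\gamma}\sigma_{2^m}(f,\mathcal P)\}_{m\ge0}\in\ell_q\quad\text{for some }\mathcal P\in\mathrm{BSP}(\rho).$$

However the tree in (1.2) is selected, $A^\gamma_q\subset\mathcal A^\gamma_q$.

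For $\alpha>0$ and $1/\tau:=\alpha+1/p$, let $E(f,\Omega)_\tau$ be the error of best $L_\tau(\Omega)$ approximation by polynomials of order $r$, and put

$$|f|_{\alpha,\mathcal P}:=\Big(\sum_{\Omega\in\mathcal P}\big(|\Omega|^{-\alpha}E(f,\Omega)_\tau\big)^\tau\Big)^{1/\tau}.$$

The *geometric B-space* $\mathcal{GB}^\alpha$ consists of the $f\in L_p$ for which this is finite for some $\mathcal P\in\mathrm{BSP}(\rho)$. In [6] a local modulus of smoothness stands in place of $E$. The two are equivalent by the Whitney estimate for convex domains [5]. Finally, let

$$K_\alpha(f,t):=\inf\{\|f-g\|_p+t|g|_{\alpha,\mathcal P}:\ g\in L_p,\ \mathcal P\in\mathrm{BSP}(\rho)\}.$$

Then $f\in(L_p,\mathcal{GB}^\alpha)_{\theta,q}$ means that $\{2^{m\theta}K_\alpha(f,2^{-m})\}_{m\ge0}\in\ell_q$.

We begin with the known estimates on a fixed tree.

**THEOREM 2.1.** *Let $\mathcal P\in\mathrm{BSP}(\rho)$, $f\in L_p$, and $S\in\Sigma_n^r(\mathcal P)$. With $C=C(\alpha,r,p,\rho)$,*

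$$\sigma_n(f,\mathcal P)\le Cn^{-\alpha}|f|_{\alpha,\mathcal P},\tag{2.2}$$

$$|S|_{\alpha,\mathcal P}\le Cn^\alpha\|S\|_p.\tag{2.3}$$

*Proof.* The Bernstein estimate (2.3) is [6, Theorem 3.7]. We need (2.2) for every $\mathcal P$, so we recall the argument of [11].

Assume $|f|_{\alpha,\mathcal P}<\infty$, and use best $L_\tau(\Omega)$ approximations $Q_\Omega$ in (1.1). By (2.1), $\|\psi_{\Omega'}\|_p\le C|\Omega|^{-\alpha}E(f,\Omega)_\tau$. Hence the $k$th largest wavelet has norm at most $Ck^{-1/\tau}|f|_{\alpha,\mathcal P}$.

Suppose that $\|\psi_\Omega\|_p\le t$ for all $\Omega$ in a finite set $\Gamma$. The areas of the cells containing a given point decrease geometrically, so

$$\sum_\Gamma|\psi_\Omega|\le Ct\sum_\Gamma|\Omega|^{-1/p}\mathbf 1_\Omega\le Ct\Big(\sum_\Gamma|\Omega|^{-1}\mathbf 1_\Omega\Big)^{1/p}.$$

The right side has norm $Ct(\#\Gamma)^{1/p}$. The wavelets with ranks in $[2^jn,2^{j+1}n)$ therefore contribute at most $C(2^jn)^{-\alpha}|f|_{\alpha,\mathcal P}$. In particular, $Q_\square+\sum\psi_\Omega$ converges unconditionally in $L_p$.

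Its sum is $f$, because the partial sum up to level $m$ is within $\rho^{m\alpha}|f|_{\alpha,\mathcal P}$ of $f$ in $L_\tau$. Keeping $Q_\square$ and the $n-1$ largest wavelets gives (2.2). ∎

**COROLLARY 2.2.** *For every $f\in L_p$,*

$$\inf_{\mathcal P\in\mathrm{BSP}(\rho)}\sigma_n(f,\mathcal P)\le CK_\alpha(f,n^{-\alpha}).\tag{2.4}$$

*If $f\in\mathcal A^\beta_\infty$, then $f\in\mathcal{GB}^\alpha$ when $\alpha<\beta$, and $K_\alpha(f,t)=O(t^{\beta/\alpha})$ when $\alpha>\beta$.*

*Proof.* For (2.4), apply (2.2) to $g$ in the definition of $K_\alpha$. For the rest, take $S_j\in\Sigma^r_{2^j}(\mathcal P)$ with $\|f-S_j\|_p\le C2^{-j\beta}$. By (2.3), $|S_j-S_{j-1}|_{\alpha,\mathcal P}\le C2^{j(\alpha-\beta)}$, and $|\cdot|_{\alpha,\mathcal P}^{\min(1,\tau)}$ is subadditive. If $\alpha<\beta$, then $|S_j|_{\alpha,\mathcal P}$ is bounded, and Fatou's lemma applies. If $\alpha>\beta$, then $g=S_j$ gives $K_\alpha(f,2^{-j\alpha})\le C2^{-j\beta}$. ∎

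We turn to free partitions. For real $n\ge1$, let $\Sigma_n^R$ be the set of functions that are polynomials of order $R$ on the cells of some partition of $\square$ into at most $n$ convex polygons. A *trapezoid* with *base* $I$ is a set of positive area of the form

$$\{(x,y):x\in I,\ g^-(x)\le y\le g^+(x)\},$$

where $I$ is a closed interval and $g^-\le g^+$ are affine on $I$. We use two standard facts.

**(F1)** The inner boundaries of a partition of $\square$ into $n$ convex polygons consist of $O(n)$ segments that meet only at endpoints. Indeed, two cells share at most one segment, and the adjacency graph is planar.

**(F2)** Suppose that $N$ segments in an axis-parallel rectangle have at most $X$ intersecting pairs. Draw vertical walls up and down from every endpoint and intersection point to the nearest segment. This *vertical decomposition* divides the rectangle into $O(N+X)$ trapezoids whose interiors miss the segments. Their upper and lower sides lie on the segments or on the boundary of the rectangle. This follows from [1, Chapter 6] after splitting the segments at their intersections.

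In particular, a piecewise polynomial of order $R$ whose breaks lie on $N$ segments belongs to $\Sigma^R_{CN^2}$. The next three lemmas pass from balanced trees to free partitions and back.

**LEMMA 2.3.** *Let $f\in L_{p+}$ and $\lambda>0$. For $\mathcal P\in\mathrm{BSP}(\rho)$ and $n\ge2$, there are a subtree of $\mathcal P$ with at most $Cn\log n$ leaves and a function $S$, polynomial of order $r$ on each leaf, such that*

$$\|f-S\|_p\le\sigma_n(f,\mathcal P)+Cn^{-\lambda},\qquad\|S\|_\infty\le Cn^C.$$

*Here $C$ does not depend on $n$ or $\mathcal P$.*

*Proof.* Take $S_0\in\Sigma_n^r(\mathcal P)$ with error at most $\sigma_n(f,\mathcal P)+n^{-\lambda}$. Split every cell of level less than $L$ that strictly contains one of the cells of $S_0$. This gives at most $nL+1$ leaves. The function $S_0$ is a polynomial on each of them, except for at most $n$ leaves of level $L$.

Let $S=0$ on the exceptional leaves and $S=S_0$ elsewhere. If $f\in L_s$ with $s>p$, the error grows by at most $(n\rho^L)^{1/p-1/s}\|f\|_s$. Choose $L=\lceil C\log n\rceil$ with $C$ large. Every leaf has area at least $(1-\rho)^L$, so (2.1) bounds $\|S\|_\infty$. ∎

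The following is a simple form of Preparata's trapezoid method [14]; see also [13].

**LEMMA 2.4.** *A partition of $\square$ into $n\ge2$ convex polygons is refined by the leaves of a BSP tree with $O(n\log n)$ leaves and depth $O(\log^2n)$.*

*Proof.* List $0$, $1$, and the abscissae of the endpoints of the segments in (F1). A round starts from a trapezoid whose base runs between two listed abscissae, initially $\square$.

First cut the trapezoid along all segments that meet its interior and span its base, always choosing a median one. This takes depth $O(\log n)$. If the interior of a resulting trapezoid still meets a segment, cut it vertically at the median of the listed abscissae inside its base. Then start the next round in both parts. There are $O(\log n)$ rounds.

In each round, a segment has an endpoint strictly inside at most two of the current vertical slabs. In each slab it meets the interior of at most one trapezoid. It therefore causes at most two vertical cuts in this round, and at most four spanning cuts in the next. So each round has $O(n)$ cuts. ∎

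These trees need not be balanced. The next lemma balances them.

**LEMMA 2.5.** *For every BSP tree $\mathcal T$ there is $\mathcal P\in\mathrm{BSP}(\rho)$ with the following property. Let $S$ be a polynomial of order $r$ on each leaf of a subtree of $\mathcal T$ with $n$ leaves and depth at most $D$, where $D\ge1$. Let $f\in L_s$, $s>p$, and $0<\varepsilon<1/2$. Then*

$$\sigma_N(f,\mathcal P)\le\|f-S\|_p+C(nD\varepsilon)^{1/p-1/s}\|f\|_s\quad\text{for }N\ge Cn\big(D\log(1/\varepsilon)\big)^2.$$

*Proof.* For a line $L$, let $\mathcal L(L)$ consist of $L$ and its parallels at the distances $(6/5)^i$, $i\in\mathbb Z$. We claim that finitely many balanced cuts along lines of $\mathcal L(L)$ divide any convex polygon $F$ into pieces not crossed by $L$.

Suppose that $L$ crosses $F$ and leaves the fraction $v\le1/2$ of its area on the smaller side. If $v\ge1/4$, cut along $L$. Otherwise the parallel that bisects $F$ lies on the larger side, at some distance $t_0>0$. Cut along a line of $\mathcal L(L)$ on that side, at a distance in $[t_0,6t_0/5]$.

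Let $F'$ be the part crossed by $L$. The homothety with ratio $5/6$ about a point of $F\cap L$ maps $F'$ into one half of $F$. Hence

$$\tfrac12\le|F'|/|F|\le\tfrac12\big(\tfrac65\big)^2<\tfrac34.$$

The cut is balanced, and in $F'$ the fraction $v$ is replaced by a number in $[4v/3,2v]$. Repeating the step proves the claim.

We now attach to every cell $\Omega\in\mathcal T$ finitely many cells of $\mathcal P$ that tile it, called its *fragments*. The root is its own fragment. If $\Omega$ is cut by $L_\Omega$, apply the claim to each fragment of $\Omega$ and distribute the pieces between the two children. Cells that this process never cuts are bisected indefinitely. This defines $\mathcal P$.

Let $\Omega$ be a leaf of the given subtree. Let $U$ be the union of the closed $\varepsilon$-neighborhoods of the lines $L_{\Omega'}$, over the strict ancestors $\Omega'$ of $\Omega$. In each fragment of $\Omega$ not contained in $U$, choose a generic interior point outside $U$.

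Any two chosen points are separated by a line of some $\mathcal L(L_{\Omega'})$. If that line is within $\varepsilon$ of $L_{\Omega'}$, then $L_{\Omega'}$ separates them too. The points thus lie in distinct cells of an arrangement of $O(D\log(1/\varepsilon))$ lines. Their number is therefore $O((D\log(1/\varepsilon))^2)$.

Keep $S$ on these fragments and replace it by zero on the others. Over all leaves, the discarded area is $O(nD\varepsilon)$. Hölder's inequality completes the proof. ∎

## 3. Characterization of approximation from nonnested partitions

For $\ell\in\mathbb N$ and $n\ge2$, define

$$e_{n,\ell}(f):=\inf\Big\{\Big\|f-\sum_{j=1}^\ell S_j\Big\|_p:\ S_j\in\Sigma_n^\ell,\ \|S_j\|_\infty\le n^\ell\Big\}.$$

The single parameter $\ell$ bounds the number of layers, their order, and their growth. The partitions are arbitrary and depend on both $j$ and $n$. Below, span means the set of finite linear combinations.

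**THEOREM 3.1.** *Let $1\le p<\infty$, $0<q\le\infty$, $0<\gamma<\alpha$, and $r\ge2\gamma$. For $f\in L_p([0,1]^2)$ the following are equivalent.*

(a) *For every $0<\beta<\gamma$ there is $\ell$ such that $e_{n,\ell}(f)=O(n^{-\beta})$.*

(b) *For every $0<\beta<\gamma$, $f\in\operatorname{span}(\mathcal{GB}^\beta\cap L_{p+})$.*

(c) *For every $0<\beta<\gamma$, $f\in\operatorname{span}(\mathcal A^\beta_q\cap L_{p+})$.*

(d) *For every $0<\beta<\gamma$, $f\in\operatorname{span}\big((L_p,\mathcal{GB}^\alpha)_{\beta/\alpha,q}\cap L_{p+}\big)$.*

For one layer and $f\in L_{p+}$, the growth condition can be dropped. This gives an inverse theorem for the free partition problem of [6].

**COROLLARY 3.2.** *Let $1\le p<\infty$, $f\in L_{p+}$, and $r\ge2\gamma>0$. Suppose that for some order $R$,*

$$\inf_{S\in\Sigma_n^R}\|f-S\|_p=O(n^{-\gamma}).$$

*Then for every $0<\beta<\gamma$ we have $f=f_1+\dots+f_k$ with $f_i\in\mathcal{GB}^\beta$. Each $f_i$ has a geometric wavelet expansion on a fixed balanced tree. Keeping the root polynomial and the $n$ largest wavelets of each expansion approximates $f$ with error $O(n^{-\beta})$.*

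We first prove a counting lemma and a Bernstein-type estimate. The theorem and the corollary are deduced at the end of the section.

An *edge* is an affine function $e$ on a closed interval $I_e$, identified with its graph. A family $\mathcal E$ of edges is *noncrossing* if, for all $e,e'\in\mathcal E$, the difference $e-e'$ does not change sign on $I_e\cap I_{e'}$. We write $I^*$ for the concentric triple of an interval $I$.

Fix a height $H>0$. A trapezoid $T$ with base $I$ *follows* $\mathcal E$ if there is $e\in\mathcal E$ with $I^*\subset I_e$ and $|y-e(x)|\le2H$ on $T$. A family of trapezoids is *$\mu$-sparse* if every vertical segment of length $H$ meets at most $\mu$ of them.

**LEMMA 3.3.** *Let $\mathcal E$ be noncrossing.*

(a) *If $e,e'\in\mathcal E$, $I^*\subset I_e$, and $J^*\subset I_{e'}$, then $|e(x)-e'(x)|\le2|e(x')-e'(x')|$ for all $x,x'\in I\cap J$.*

(b) *A $\mu$-sparse family of $N$ trapezoids following $\mathcal E$ has at most $20N\mu$ intersecting pairs. A sum of polynomials of order $R$ supported on these trapezoids, restricted to $\square$, belongs to $\Sigma^R_{CN\mu}$.*

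*Proof.* The function $|e-e'|$ is affine and nonnegative on $(I\cap J)^*$, which gives (a).

For (b), let $T,T'$ intersect, and let them follow $e,e'$. By symmetry we may assume that the left endpoint $x'$ of the base of $T'$ lies in the base of $T$. At the abscissa of a common point, $|e-e'|\le4H$. By (a), $|e(x')-e'(x')|\le8H$. Thus $T$ meets the vertical segment of length $20H$ centered at $(x',e'(x'))$. For a given $T'$ there are at most $20\mu$ such $T$. The last assertion follows from (F2). ∎

**THEOREM 3.4 (Bernstein-type estimate).** *Let $1\le p<\infty$, $\ell,R\in\mathbb N$, and $\lambda,\varepsilon>0$. There are $\ell',R',\lambda',C$, depending only on these parameters, with the following property. Let $n\ge2$ and*

$$S=S_1+\dots+S_\ell,\qquad S_j\in\Sigma_n^R,\qquad\|S_j\|_\infty\le n^\lambda.$$

*Then there are $U_1,\dots,U_{\ell'}\in\Sigma^{R'}_{Cn^{1+\varepsilon}}$ such that*

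$$\Big\|S-\sum_iU_i\Big\|_p\le Cn^{-\lambda},\qquad\|U_i\|_p\le C(\|S\|_p+n^{-\lambda}),\qquad\|U_i\|_\infty\le Cn^{\lambda'}.$$

*Proof.* We use induction on $\ell$, the case $\ell=1$ being trivial. Let $\ell\ge2$, and extend the $S_j$ by zero to the plane.

*Step 1. Representation by edges.* By (F1) and (F2), we may refine each partition into $O(n)$ trapezoids. Replace $S_j$ by zero on those of area less than $n^{-\lambda_0}$, where $\lambda_0:=1+2p\lambda$. This changes $S$ by $O(n^{-\lambda})$ in $L_p$, so it suffices to treat the modified sum.

Each remaining trapezoid contains a disk of radius $cn^{-\lambda_0}$, and its nonvertical sides have slopes at most $n^{\lambda_0}$ in absolute value. In particular, the coefficients of its polynomial are bounded by a power of $n$. Write its indicator as $\mathbf 1_I(x)(\mathbf 1_{y>g^-(x)}-\mathbf 1_{y>g^+(x)})$. We obtain, almost everywhere,

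$$S_j(x,y)=\sum_{e\in\mathcal E_j}\mathbf 1_{I_e}(x)\sum_{i<R}q_{e,i}(x)\,(y-e(x))_+^i,\tag{3.1}$$

where $t_+^0:=\mathbf 1_{t>0}$. Here $\mathcal E_j$ is a noncrossing list of $O(n)$ edges lying in $\square$. The $q_{e,i}$ are polynomials of order $R$. They and their derivatives are $O(n^{\lambda_1})$ on $[0,1]$, where $\lambda_1=\lambda_1(p,R,\lambda)$.

Choose $0<\delta\le1/9$ with $(1+16\delta)(1+\delta)\le1+\varepsilon$. Then choose an integer $M$ with $\delta M/p\ge\lambda+\lambda_1+3$, and put

$$B:=\lceil4n^\delta\rceil,\qquad\eta:=B^{-M}.$$

From now on constants may depend on $M$ and $\delta$. We call a function *negligible* if its $L_p$ norm is $O(n^{\lambda_1+3}\eta^{1/p})$. Such a norm is $O(n^{-\lambda})$.

*Step 2. Frequency bands.* Take $\varphi\in C_c^\infty(-1,1)$ with integral $1$ and with vanishing moments of orders $1,\dots,R+M-1$. Put $\varphi_W(t):=W^{-1}\varphi(t/W)$. All convolutions are in the variable $y$. Then

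$$S=S*\varphi_1+\sum_{W\in\{1,B^{-1},\dots,B^{1-M}\}}S*(\varphi_{W/B}-\varphi_W)+(S-S*\varphi_\eta).\tag{3.2}$$

Every term has norm at most $C\|S\|_p$. The last term is negligible: the contribution of an edge $e$ to it is $O(n^{\lambda_1})$ and vanishes for $|y-e(x)|>\eta$.

For the first term, cut $\square$ into $O(n)$ vertical slabs at the endpoints of all edges. Cut each slab into a $B\times B$ grid of equal rectangles. On a rectangle, each argument $y-e(x)$ that occurs varies by at most $2/B$. Replacing each smooth function $t_+^i*\varphi_1$ there by a Taylor polynomial of order $M$ causes an error $O(\eta)$. So on $\square$ the first term is, up to a negligible function, a member of $\Sigma^{R+M}_{CnB^2}$ bounded by $Cn^{\lambda_1+1}$.

Now fix one of the $M$ values of $W$. Put $\kappa:=\varphi_{W/B}-\varphi_W$, $G_j:=S_j*\kappa$, and $G:=\sum_jG_j$. By (3.1),

$$G_j=\sum_{e\in\mathcal E_j}G_e,\qquad G_e(x,y):=\mathbf 1_{I_e}(x)\sum_{i<R}q_{e,i}(x)\,u_i(y-e(x)),$$

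where $u_i:=t_+^i*\kappa$. The kernel $\kappa$ is the derivative of order $R+M$ of a smooth function supported in $[-W,W]$. Also $\|\kappa^{(m)}\|_1\le C(B/W)^m$ for $m\le M$. Therefore

$$\operatorname{supp}u_i\subset[-W,W],\qquad\int t^mu_i(t)\,dt=0\quad(m<M),\qquad\|u_i^{(m)}\|_\infty\le C(B/W)^m\quad(m\le M).\tag{3.3}$$

We use Lemma 3.3 with $H:=BW$, and we put $h:=W/B^2$.

*Step 3. Tiles.* For an interval $J\subset[0,1]$, take the maximal closed dyadic intervals $I$ with $I^*\subset\operatorname{int}J$. Those with $|I|\ge\eta$ will be called the *Whitney intervals* of $J$. There are $O(\log n)$ of them, and they cover $J$ except for a set of measure $O(\eta)$.

Let $e\in\mathcal E_j$, and let $I$ be a Whitney interval of $I_e$. Round the values of $e$ at the endpoints of $I$ down to $h\mathbb Z$, and let $\tilde e$ be the affine function with the rounded values. The *tiles*

$$\{(x,y):x\in I,\ \nu h\le y-\tilde e(x)\le(\nu+1)h\},\qquad\nu\in\mathbb Z,\quad|\nu|\le B^2+1,$$

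cover the support of $G_e$ over $I$. On them $|y-e(x)|\le2W$, so they follow $\mathcal E_j$. Let $\mathcal D_j$ be the set of distinct tiles obtained from $\mathcal E_j$. Then $\#\mathcal D_j\le CnB^2\log n$.

On a tile, $y-e(x)$ varies by at most $2h$. By (3.3), replacing $u_i$ there by a Taylor polynomial of order $M$ causes an error $O((hB/W)^M)=O(\eta)$. Summing over all $e$ and $I$, we get a sum $\tilde G_j$ of polynomials of order $R+M$ supported on the tiles of $\mathcal D_j$. It is bounded by $Cn^{\lambda_1+1}$, and $G_j-\tilde G_j$ is negligible.

We claim that $\mathcal D_j$ is $\mu$-sparse with

$$\mu:=CB^6\log n.$$

Consider a vertical segment of length $H$. There are $O(\log n)$ possible bases $I$ containing its abscissa. Fix one. The edges that produce tiles over $I$ meeting the segment are within $H+4W\le2H$ of one another at that abscissa. By Lemma 3.3(a) they are within $4H$ of one another throughout $I$. Each of the two lower corners of such a tile thus has $O(H/h)=O(B^3)$ possible positions. This proves the claim.

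*Step 4. A projection that reproduces the first layer.* Form the vertical decomposition of the sides of the tiles in $\mathcal D_1$. By Lemma 3.3(b) and (F2) it has $O(nB^8\log^2n)$ trapezoids. Let $\mathcal C_0$ consist of those that lie in some tile. They have height at most $h$. The function $\tilde G_1$ is a polynomial on each of them and vanishes outside their union.

The family $\mathcal C_0$ is $C\mu$-sparse. Indeed, a generic vertical segment passes from one trapezoid to the next only across a side of a tile. For an arbitrary vertical segment, apply this to slightly longer generic segments just to its left and right.

Let $T\in\mathcal C_0$ have midline $c:=(g^-+g^+)/2$. An endpoint $(x_0,y_0)$ of an edge in $\bigcup_j\mathcal E_j$ is *near* $T$ if $x_0$ lies in the base of $T$ and $|y_0-c(x_0)|\le H$. By sparseness, each of the $O(n)$ endpoints is near $O(\mu)$ trapezoids.

Cut the base of each $T\in\mathcal C_0$ at the abscissae of the endpoints near $T$. Take the Whitney intervals of the resulting subintervals, and let $\mathcal C$ consist of the parts of the trapezoids above them. Then $\mathcal C$ is $C\mu$-sparse, and

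$$\#\mathcal C\le C(\#\mathcal C_0+n\mu)\log n\le CnB^9.$$

It covers $\bigcup\mathcal C_0$ except for area $O(n^2\eta)$. If $T\in\mathcal C$ has base $I$ and midline $c$, then

$$\text{no edge has an endpoint in }\{(x,y):x\in I^*,\ |y-c(x)|\le H\}.\tag{3.4}$$

The height of $T\in\mathcal C$ is an affine function that is nonnegative on $I^*$. It therefore varies on $I$ by a factor of at most $2$. Let $T^\circ\subset T$ be the parallelogram with base $I$, midline $c$, and the minimal height of $T$. Choose affine coordinates $(\xi,\zeta)\in[0,1]^2$ on $T^\circ$, with $\xi$ a function of $x$ and $\zeta$ a function of $y-c(x)$. In these coordinates $T$ lies in a fixed bounded set.

Fix a nonzero weight $0\le\omega\in C_c^\infty(0,1)$. Let $\{\pi_\nu\}$ be an orthonormal basis of the polynomials of order $R+M$ for the measure $\omega(\xi)\,d\xi\,d\zeta$ on $[0,1]^2$. Define

$$\Lambda F:=\sum_\nu\Big(\int_{[0,1]^2}F\,\pi_\nu\,\omega\,d\xi\,d\zeta\Big)\pi_\nu\quad\text{on each }T\in\mathcal C,\tag{3.5}$$

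and $\Lambda F:=0$ elsewhere. On $T$ we have $|\Lambda F|\le C|T|^{-1}\int_T|F|$. Hence $\Lambda$ is bounded on $L_p$ and on $L_\infty$, uniformly in $n$. It reproduces $\tilde G_1$ on $\bigcup\mathcal C$. It follows that $G_1-\Lambda G_1$ is negligible.

*Step 5. The projection of the other layers.* We claim that if $T\in\mathcal C$ does not follow $\mathcal E_j$, then

$$|\Lambda G_j|\le Cn^{\lambda_1+1}\eta\quad\text{on }T.\tag{3.6}$$

Let $e\in\mathcal E_j$ be such that $G_e$ does not vanish identically on $T^\circ$. Then $|e(x_0)-c(x_0)|\le2W$ at some $x_0\in I\cap I_e$. Extend $e$ affinely, and consider the interval

$$J:=\{x\in I^*:|e(x)-c(x)|\le H\}.$$

It contains $x_0$, so (3.4) gives $J\subset I_e$. If $J$ were all of $I^*$, then $T$ would follow $\mathcal E_j$. Hence $|e-c|>H$ somewhere on $I^*$, and the slope $b$ of $c-e$ satisfies

$$|b|\,|I|\ge(H-2W)/2\ge BW/4.$$

On $T^\circ$ we may omit the factor $\mathbf 1_{I_e}$ from $G_e$, since $u_i(y-e(x))\ne0$ forces $x\in J$. For fixed $\zeta$, the argument $y-e(x)$ is affine in $\xi$, with slope of absolute value $|b||I|$. By (3.3), $u_i(y-e(x))$ is then a bounded function of $\xi\in\mathbb R$. It is supported in an interval of length at most $8/B$ and is orthogonal to the polynomials of order $M$.

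The other factor in the integral (3.5) is $q_{e,i}\pi_\nu\omega$. Extended by zero, it is smooth in $\xi\in\mathbb R$, and its $M$th derivative is $O(n^{\lambda_1})$. Subtracting a Taylor polynomial from it shows that the integral is $O(n^{\lambda_1}B^{-M})$. Summation over $e$ gives (3.6).

*Step 6. The induction.* For $j\ge2$, let $X_j$ be the union of the trapezoids in $\mathcal C$ that follow $\mathcal E_j$, and put

$$S_j':=\tilde G_j-\mathbf 1_{X_j}\Lambda G_j.$$

This is a sum of polynomials supported on a $C\mu$-sparse family of $O(nB^9)$ trapezoids, all following $\mathcal E_j$. By Lemma 3.3(b), its restriction to $\square$ lies in $\Sigma_m^{R+M}$, where $m:=\lceil CnB^{16}\rceil\ge n$. So does the restriction of $\Lambda G$, since $\mathcal C$ arises from a vertical decomposition by $O(nB^9)$ further vertical cuts. All these functions are bounded by $Cn^{\lambda_1+1}$.

By Steps 3–5,

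$$G=\Lambda G+\sum_{j=2}^\ell S_j'+\text{a negligible function}.$$

Since $\|G\|_p+\|\Lambda G\|_p\le C\|S\|_p$, this identity also gives

$$\Big\|\sum_{j=2}^\ell S_j'\Big\|_p\le C(\|S\|_p+n^{-\lambda}).$$

The last sum has only $\ell-1$ layers. Restrict it to $\square$ and apply the induction hypothesis with $m$, $R+M$, $\delta$ in place of $n$, $R$, $\varepsilon$. In place of $\lambda$, use a fixed exponent $\lambda_2\ge\lambda$ for which $\|S_j'\|_\infty\le m^{\lambda_2}$. The resulting layers have $O(m^{1+\delta})=O(n^{1+\varepsilon})$ cells.

Collect these layers and $\Lambda G$ for each of the $M$ bands, together with the layer obtained from the first term of (3.2). They have the required properties. ∎

*Proof of Theorem 3.1.* Each condition is imposed for all $\beta<\gamma$, so we may always start from a slightly larger exponent. Then (b) implies (c) by (2.2), and (c) implies (d) by Corollary 2.2.

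Assume (d), and decompose $f$ at an exponent $\beta'\in(\beta,\gamma)$. By (2.4) and Lemma 2.3, each summand is approximated within $O(n^{-\beta'})$ by a member of $\Sigma^r_{Cn\log n}$ bounded by $Cn^C$. This gives (a).

It remains to prove that (a) implies (b). Let $e_{n,\ell}(f)=O(n^{-\beta})$, where $0<\beta<\gamma\le r/2$. Fix $a>1$ and put $m_k:=2^{a^k}$. We say that $g$ has *type* $(j,R)$ if

$$g=\sum_{k\ge0}V_k,\qquad V_k\in\Sigma^R_{Cm_{k+j}},\qquad\|V_k\|_p\le Cm_k^{-\beta},\qquad\|V_k\|_\infty\le Cm_k^C,$$

with $C$ independent of $k$. By Hölder's inequality such a series converges in $L_s$ for some $s>p$, so $g\in L_{p+}$. We make three reductions.

*(i) The function $f$ is a finite sum of functions of type $(2,R)$, for some $R$.*

Let $F_0:=0$. For $k\ge1$, let $F_k$ be an approximant admissible for $e_{\lceil m_k\rceil,\ell}$ with error $O(m_k^{-\beta})$. Choose $J\in\mathbb N$ with $a^J\ge2$. Apply Theorem 3.4 to the $2\ell$ layers of $F_{k+1}-F_k$, with

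$$n=\lceil m_{k+1}\rceil,\qquad\varepsilon=a-1,\qquad\lambda=\max(\ell,\beta a^J).$$

We get $F_{k+1}-F_k=\sum_{i\le\ell'}U_{k,i}+E_k$, where each series $\sum_kU_{k,i}$ has type $(2,R)$. We may assume $R\ge\ell$.

The remainder $E_k$ is piecewise polynomial, with breaks on $O(m_{k+2})$ segments. It therefore has $O(m_{k+2}^2)=O(m_{k+J+2})$ cells. Its norm is $O(m_{k+J}^{-\beta})$, and it is bounded by a fixed power of $m_k$. After a shift of the index by $J$, the series $\sum_kE_k$ has type $(2,R)$ as well.

*(ii) A function of type $(2,R)$ is a finite sum of functions of type $(3,r)$.*

Refine the partition of $V_k$ into $O(m_{k+2})$ triangles. Divide each of them uniformly into $4^i$ triangles, using $O(2^i)$ segments. Let $V_k^{[i]}$ be a Taylor polynomial of $V_k$ of order $r$ on each small triangle. By affine invariance and (2.1),

$$\|V_k-V_k^{[i]}\|_u\le C2^{-ir}\|V_k\|_u,\qquad u\in\{p,\infty\}.$$

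Let $i(k,j)$ be the least integer $i\ge0$ with $4^i\ge m_{k+j}/m_k$. Put

$$V_{k,0}:=V_k^{[i(k,1)]},\qquad V_{k,j}:=V_k^{[i(k,j+1)]}-V_k^{[i(k,j)]}\quad(j\ge1).$$

Then $V_k=\sum_jV_{k,j}$ and $\|V_{k,j}\|_\infty\le C\|V_k\|_\infty$. Because $\beta\le r/2$,

$$\|V_{k,j}\|_p\le C(m_k/m_{k+j})^{r/2}m_k^{-\beta}\le Cm_{k+j}^{-\beta}.$$

In particular, the double series converges absolutely in $L_p$. The number of cells of $V_{k,j}$ is at most $Cm_{k+2}m_{k+j+1}/m_k\le Cm_{k+j+3}$. So for each fixed $j$ the series $\sum_kV_{k,j}$ has type $(3,r)$, after a shift of the index.

Choose a new integer $J$ with $2a^{2-J}+a\le a^2$. The values $j<J$ give $J$ functions of type $(3,r)$. Group the remaining terms as

$$Z_t:=\sum_{0\le k\le t-J}V_{k,t-k},\qquad t\ge J.$$

The breaks of $Z_t$ lie on at most $C\sum_{k\le t-J}m_{k+2}m_{t+1}^{1/2}\le Cm_{t-J+2}m_{t+1}^{1/2}$ segments. Hence $Z_t$ has at most $Cm_{t-J+2}^2m_{t+1}\le Cm_{t+2}$ cells. Moreover, $\|Z_t\|_p\le Ctm_t^{-\beta}\le Cm_{t-1}^{-\beta}$, and $Z_t$ is bounded by a fixed power of $m_t$. After a shift by one, $\sum_tZ_t$ has type $(3,r)$.

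*(iii) A function of type $(3,r)$ is a finite sum of members of $\mathcal A^{\beta/a^5}_\infty\cap L_{p+}$.*

Choose an integer $J$ with $1-a^{-J}>1/a$. Split the series according to the residue of $k$ modulo $J$, and let $g$ be the sum over one class. As noted above, $g\in L_{p+}$.

For each $k$ in the class, Lemma 2.4 gives a tree $\mathcal T_k$ for $V_k$, with $O(m_{k+3}\log m_k)$ leaves and depth $O(\log^2m_k)$. Stack these trees in increasing order of $k$: in every current leaf, perform the cuts of the next tree, skipping those that miss the interior of the cell at hand. This defines a single BSP tree $\mathcal T$.

After $\mathcal T_k$ has been used, the depth is $O(\log^2m_k)$. The binary logarithm of the number of leaves is at most

$$\frac{a^{k+3}}{1-a^{-J}}+O((k+1)^2)\le a^{k+4}+C.$$

The partial sum of $g$ up to $V_k$ is a polynomial of order $r$ on each leaf, and its error is $O(m_{k+J}^{-\beta})$.

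Let $\mathcal P$ be given by Lemma 2.5 for $\mathcal T$, and take $\varepsilon=m_{k+J}^{-C}$ there, with $C$ large. The required number of terms is $O(m_{k+4}\log^6m_k)$. For large $k$ in the class we conclude that

$$\sigma_n(g,\mathcal P)\le Cm_{k+J}^{-\beta}\le Cn^{-\beta/a^5}\qquad\text{whenever }m_{k+5}\le n<m_{k+J+5}.$$

These ranges cover all large $n$, which proves (iii).

By (i)–(iii) and Corollary 2.2, $f\in\operatorname{span}(\mathcal{GB}^{\beta'}\cap L_{p+})$ for every $0<\beta'<\beta/a^5$. Since $\beta<\gamma$ and $a>1$ were arbitrary, (b) follows. ∎

*Proof of Corollary 3.2.* Let $f\in L_s$, $s>p$, and take $S\in\Sigma_n^R$ with error $O(n^{-\gamma})$. Replace $S$ by zero on the cells of area less than $n^{-\lambda}$. The error grows by at most $n^{(1-\lambda)(1/p-1/s)}\|f\|_s$, which is $O(n^{-\gamma})$ for large $\lambda$. By (2.1), the new function is bounded by $Cn^{\lambda/p}$.

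Thus condition (a) of Theorem 3.1 holds, and (b) gives the decomposition. The last assertion follows from the proof of (2.2). ∎

## 4. A counterexample and discussion

The linear spans in Theorem 3.1 cannot be omitted, even at the price of an arbitrarily small loss in the exponent.

**THEOREM 4.1.** *Let $1\le p<\infty$, $r\in\mathbb N$, and $0<\gamma<\alpha$. There are $\gamma_0\in(0,\gamma)$ and a bounded function $f$ on $[0,1]^2$ such that $f\in(L_p,\mathcal{GB}^\alpha)_{\gamma/\alpha,q}$ for all $0<q\le\infty$, but $f\notin\mathcal A^{\gamma_0}_\infty$. In particular, (1.2) fails in the plane.*

By the *$x$-width* of a set we mean the length of its projection on the $x$-axis, and similarly for $y$. The following lemma also holds with the variables interchanged.

**LEMMA 4.2.** *Let $F$ be a convex polygon of $x$-width $w$.*

(a) *Let $\chi(x)=\pm1$ alternately on consecutive intervals of length $\delta$, and let $w\ge12r\delta$. For every polynomial $Q$ of order $r$, we have $\chi Q\le0$ on a subset of $F$ of area at least $|F|/16$.*

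(b) *Let $Y\subset\mathbb R$ have period $1/k$ and density $\varepsilon$, and let $w\ge2/k$. Then $|F\cap\{x\in Y\}|\ge\varepsilon|F|/8$.*

*Proof.* Let $z_0,z_1$ be leftmost and rightmost points of $F$, and put $F':=\frac12F+\frac12[z_0,z_1]$. Then $F'\subset F$ and $|F'|\ge|F|/4$. Every chord of $F'$ parallel to $z_1-z_0$ has $x$-width $L\ge w/2$.

In (a), such a chord passes over at least $(L/\delta-3)/2$ disjoint pairs of adjacent intervals. The polynomial $Q$ changes sign within at most $r-1$ of these pairs. In every other pair, $\chi Q\le0$ on one of the two intervals. These intervals have total length at least $L/2-(r+\frac12)\delta\ge L/4$.

In (b), whole periods make up at least half of the chord. Both assertions now follow from Fubini's theorem. ∎

*Proof of Theorem 4.1.* Choose $\gamma_0<\gamma<\beta<\alpha$, with $\gamma_0$ and $\beta$ so close to $\gamma$ that there is a number $z$ with

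$$\beta/\gamma_0<z<\min(1+\kappa,3/2),\qquad\kappa:=1-\beta/\alpha.$$

For a large power of two $N$, choose integer powers of two $k\approx N^\kappa$ and $\varepsilon\approx N^{-2p\beta}$. Put

$$Y:=\bigcup_{i=0}^{k-1}[i/k,(i+\varepsilon)/k).$$

Let $u_N=\pm N^{-\beta}$ alternately on $N$ equal vertical stripes of $\square$. Divide each of the $k$ bands of $[0,1]\times Y$ into horizontal stripes of height $\varepsilon/N^2$. Let $v_N=\pm1$ alternately on these stripes, and $v_N=0$ outside the bands. Define

$$f_N:=u_N\mathbf 1_{\{y\notin Y\}}+v_N.$$

Then $\|f_N\|_p\le CN^{-\beta}$ and $\|f_N-u_N\|_p\le CN^{-2\beta}$.

For all large $\nu$, let $N_\nu:=2^{\nu!}$, and place a dilated copy of $f_{N_\nu}$ on the square $\square_\nu:=[2^{-\nu},2^{1-\nu}]^2$. Let $f$ be the sum of these copies. Clearly $|f|\le1$ almost everywhere.

*The $K$-functional.* We use only axis-parallel bisections. Bisecting in $x$ represents $u_N$ with $N$ terms. Bisecting first in $y$ gives a single tree on which $u_N\mathbf 1_{\{y\notin Y\}}$ has $O(kN\log N)$ terms and $v_N$ has $N^2$ terms. Note that $(1+\kappa)\alpha-\beta=2(\alpha-\beta)$. By (2.3), the smoothness measures of $u_N$ and $f_N$ on their respective trees are at most $CN^{\alpha-\beta}$ and $N^{2(\alpha-\beta)+o(1)}$.

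For small $t$, choose $\nu$ with $N_{\nu+1}^{-\alpha}<t\le N_\nu^{-\alpha}$, and write $N=N_\nu$. Let $g=f$ on the squares $\square_i$ with $i<\nu$. On $\square_\nu$, let $g$ be the copy of $u_N$ if $t>N^{-2\alpha}$, and the copy of $f_N$ otherwise. Let $g=0$ elsewhere.

In both cases $\|f-g\|_p\le Ct^{\beta/\alpha}$. The trees for the individual squares can be grafted into one bisection tree $\mathcal P$, and the earlier squares need only $N^{o(1)}$ terms. Hence (2.3) gives $|g|_{\alpha,\mathcal P}\le t^{\beta/\alpha-1-o(1)}$. Thus $K_\alpha(f,t)\le t^{\beta/\alpha-o(1)}$. Since $\beta>\gamma$, the function $f$ lies in the interpolation space for every $q$.

*A single tree.* Suppose that $\sigma_n(f,\mathcal P)=O(n^{-\gamma_0})$ for some $\mathcal P\in\mathrm{BSP}(\rho)$. Let $N=N_\nu$. Apply Lemma 2.3 with $\lambda=\gamma_0$, once for $n=\lceil N^z\rceil$ and once for $n=\lceil N^{2z}\rceil$. Replace the second subtree by the union of the two. Then restrict to $\square_\nu$ and rescale, noting that $2^\nu=N^{o(1)}$.

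We obtain convex partitions $\Delta_1,\Delta_2$ of $\square$, the second refining the first, and piecewise polynomials $S_1,S_2$ of order $r$ on them, such that

$$\#\Delta_j\le N^{jz+o(1)},\qquad\|f_N-S_j\|_p=o(N^{-j\beta}),\qquad j=1,2.$$

We have $f_N=u_N$ outside a set of area $\varepsilon$. So, by Lemma 4.2(a), the cells of $\Delta_1$ with $x$-width greater than $12r/N$ have total area $o(1)$. Among the other cells, those with $y$-width less than $2/k$ have total area at most $C\,\#\Delta_1/(kN)=o(1)$.

For large $\nu$, the remaining cells therefore cover at least half of $\square$. By Lemma 4.2(b), their union meets the bands in a set $Z$ of area at least $\varepsilon/16$.

Divide $Z$ into convex pieces by intersecting the cells of $\Delta_2$ with the individual bands. Every piece has $x$-width at most $12r/N$. By Lemma 4.2(a), the pieces with $y$-width greater than $12r\varepsilon/N^2$ have total area at most $16\|f_N-S_2\|_p^p=o(\varepsilon)$.

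Each other piece has area at most $C\varepsilon N^{-3}$ and does not extend across its band. A convex cell has at most two such pieces. Their total area is thus at most $C\varepsilon N^{-3}\#\Delta_2=o(\varepsilon)$. This contradicts $|Z|\ge\varepsilon/16$. ∎

The example locates the gap in the proof of [6, Theorem 3.3]. The Jackson estimate, applied to a competitor $g$ in the $K$-functional, uses the tree of $g$. It yields (2.4), in which the tree varies with $n$, and gives no such bound on a tree fixed for $f$. For planar functions in $L_{p+}$ and $r\ge2\gamma$, Theorem 3.1 shows that finitely many fixed trees recover every rate below $\gamma$.

Our theorem has a narrower range of parameters than was claimed for (1.2), and each restriction enters at a definite place. The plane is used in Lemma 2.4, Lemma 3.3, and the vertical decompositions. The condition $p\ge1$ makes the convolutions and the operator $\Lambda$ bounded. Polynomial growth of the layers and membership in $L_{p+}$ allow very small cells to be discarded. The condition $r\ge2\gamma$ serves only to lower the polynomial order again after Theorem 3.4 has raised it.

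We have not treated the endpoint $\beta=\gamma$, and the number of trees produced by the proof grows as $\beta$ approaches $\gamma$. For approximation by a single free layer, Corollary 3.2 gives a necessary condition only. The equivalence in Theorem 3.1 concerns sums of boundedly many layers.
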